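# Block-wise ADMM with Random Regrouping and without Back Substitution: Error Bounds for Many Blocks and the Critical Step Size 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the direct extension of the alternating direction method of multipliers (ADMM) for a linearly constrained separable convex program whose $m$ blocks are arranged in $t$ groups. For $t\ge3$ this scheme can diverge, and Fu, He, Wang and Yuan repair it by a Gaussian back substitution. We show that for huge $m$ the correction can be omitted, at the cost of a small additive error, if the groups are redrawn at random in every iteration. We assume that a saddle point exists and that each block has a compact constraint set or a strongly convex objective.

If all the sets are compact, then for every penalty parameter the expected primal-dual error, averaged over $K$ iterations, is $O(1/K)$ plus an additive term. With bounded data per block, equal groups and a penalty of order $1/m$, this term is $O((1+\log t)/m)$ per block. The result holds for every $t$, including the randomly permuted ADMM ($t=m$), when the multiplier step size satisfies $\gamma<1/2$. It holds with the classical value $\gamma=1$ for up to seven equal groups. If all the objectives are strongly convex, the additive term disappears and the iterates converge almost surely for the same step sizes, with penalties up to order $1/(1+\log t)$ instead of $1/m$.

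The constant $1/2$ is sharp. For every $\gamma\in(1/2,2)$ we construct a problem with identical two-dimensional blocks on which, for sufficiently many equal groups, the residual stays of order $m$ for exponentially many iterations with high probability.

**Key Words:** Convex programming, Alternating direction method of multipliers, Big data, Random regrouping, Step size, Convergence rate

## 1 Introduction

The subject of this paper is the separable convex model

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b,\ x\in X:=X_1\times\cdots\times X_m\Big\}.\tag{1.1}$$

Here $X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, $\theta_i:X_i\to\mathbb R$ is convex and lower semicontinuous, and $A_i\in\mathbb R^{\ell\times n_i}$. The Lagrange function and its augmented version with penalty $\beta>0$ are

$$\mathcal L(x,\lambda)=\theta(x)-\lambda^T(Ax-b),\qquad \mathcal L_\beta(x,\lambda)=\mathcal L(x,\lambda)+\tfrac\beta2\|Ax-b\|^2 .$$

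Let the variables be arranged in groups $\boldsymbol x_1,\dots,\boldsymbol x_t$. The block-wise direct extension of the ADMM [7] is

$$\begin{cases}\boldsymbol x_r^{k+1}\in\arg\min_{\boldsymbol x_r}\mathcal L_\beta(\boldsymbol x_1^{k+1},\dots,\boldsymbol x_{r-1}^{k+1},\boldsymbol x_r,\boldsymbol x_{r+1}^k,\dots,\boldsymbol x_t^k,\lambda^k),&r=1,\dots,t,\\ \lambda^{k+1}=\lambda^k-\gamma\beta(Ax^{k+1}-b),\end{cases}\tag{1.2}$$

where each variable is kept in its set $X_i$. The classical step size is $\gamma=1$.

The scheme (1.2) often performs well, but for $t\ge3$ it can diverge [3]; see also [20]. One response is to modify it. The ADMM with Gaussian back substitution [9] appends a correction to each sweep. Fu, He, Wang and Yuan [5] developed this approach for the big-data scenario, in which $m$ is huge and the blocks are regrouped once into a moderate number of groups. Other convergent modifications update the multiplier after each randomly selected block [6] or introduce auxiliary variables along a graph [2].

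Less is known about (1.2) itself. Han and Yuan [8] proved convergence when all $\theta_i$ are strongly convex, with a penalty that is of order $1/m$ in the worst case. Hong and Luo [11] use an error bound and a small $\gamma$ that depends on the problem. Sun, Luo and Ye [17] proposed a random order in each iteration, and Mihić, Zhu and Ye [14] proposed redrawing the groups as well. The guarantees in [17, 4, 14] concern linear systems and quadratic programs, and mainly the expected iterate.

We ask whether the correction is needed in the scenario for which [5] was designed. We run (1.2) with groups redrawn in each iteration, as in [14], and allow general nonsmooth convex blocks. The results are as follows.

1. Suppose that all $X_i$ are compact and the groups are equal. For every $\beta>0$ and $\gamma<1/2$, the mean error of the first $K$ iterates is $O(1/K)$ plus a floor of order $\beta(1+\ln t)\sum_i\operatorname{diam}(A_iX_i)^2$. With $\beta$ of order $1/m$ and bounded diameters, this floor is $O(1+\ln t)$, while the objective is a sum of $m$ terms.
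2. The same kind of bound holds for $\gamma=1$ with up to seven equal groups. It also holds for any number of groups if the first contains at least one seventh of the blocks. In these cases $1+\ln t$ is replaced by the ratio of $m$ to the smallest group size.
3. If all blocks are strongly convex and $\beta$ is small enough, there is no floor. For equal groups and $\gamma<1/2$, the admissible penalty exceeds the worst-case range in [8] by a factor of order $m/(1+\ln t)$.
4. Statement 1 is false for every $\gamma\in(1/2,2)$ when $t$ is large. In particular it is false for the standard randomly permuted ADMM.

For merely convex blocks we prove an error bound and do not claim exact convergence.

Section 2 gives the assumptions and the error measure, and Section 3 states the algorithm. A single iteration is analyzed in Section 4, and the main theorem is proved in Section 5. Section 6 treats special cases. Section 7 contains the counterexample, and Section 8 concludes.

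## 2 Preliminaries

### 2.1 Assumptions

Throughout, $\mathcal L$ has a saddle point $(x^*,\lambda^*)$ on $X\times\mathbb R^\ell$, and $\theta^*=\theta(x^*)$. Each block is assigned one of two types.

- **Bounded:** $X_i$ is compact. We put $D_i=\operatorname{diam}(A_iX_i)$.
- **Strongly convex:** $\theta_i$ is strongly convex on $X_i$ with modulus $\mu_i>0$. We put $D_i=0$.

Define

$$\Delta=\sum_{i=1}^mD_i^2,\qquad \chi=\max\{\|A_i\|^2/\mu_i\mid \text{block } i \text{ is of the strongly convex type}\},\tag{2.1}$$

with $\chi=0$ if there is no such block. All subproblems below then have solutions. No rank condition is imposed on the matrices.

### 2.2 The Error Measure

Let $g(p)=\min_{x\in X}\mathcal L(x,p)$ be the dual function. For an iterate $(x^k,\lambda^k)$ put

$$R^k=Ax^k-b,\qquad y^k=\lambda^k-(1-\gamma)\beta R^k .$$

Thus $y^k=\lambda^k$ when $\gamma=1$. We measure accuracy by

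$$\mathcal E_k=\big[\mathcal L(x^k,\lambda^*)-\theta^*\big]+\big[\theta^*-g(y^k)\big]+\beta\|R^k\|^2 .\tag{2.2}$$

All three terms are nonnegative, and $|\theta(x^k)-\theta^*|\le\mathcal E_k+\|\lambda^*\|\|R^k\|$. We also use

$$\varepsilon_k=\mathcal L(x^k,y^k)-g(y^k)\ge0,\qquad \mathcal E_k=\varepsilon_k+(R^k)^T(y^k-\lambda^*)+\beta\|R^k\|^2 .\tag{2.3}$$

## 3 The Block-wise ADMM with Random Regrouping

### 3.1 The Algorithm

Fix positive integers $m_1,\dots,m_t$ with sum $m$. Divide the positions $1,\dots,m$ into consecutive intervals $J_1,\dots,J_t$ of these sizes.

> **Algorithm 1.** Choose $\beta>0$, $\gamma>0$, $x^0\in X$ and $\lambda^0$. Iteration $k$ consists of three steps.
>
> 1. Draw a uniform permutation $\Pi$ of $\{1,\dots,m\}$, independently of the past. Group $r$ consists of the blocks $\Pi(j)$, $j\in J_r$.
> 2. For $r=1,\dots,t$, update group $r$ with the other groups fixed at their latest values.
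>    - *Exact version:* minimize $\mathcal L_\beta$ jointly over the group, as in (1.2).
>    - *Split version:* for all blocks $i$ of the group in parallel, minimize $\mathcal L_\beta+\frac{\tau_r\beta}2\|A_i(x_i-x_i^k)\|^2$ over $x_i\in X_i$. The other blocks of the group keep their old values, and $\tau_r\ge m_r-1$.
> 3. Set $\lambda^{k+1}=\lambda^k-\gamma\beta R^{k+1}$.

Ties are broken by a fixed rule. The sweep of the split version is the prediction step of [5, Algorithm 1]. Neither version has a correction step. We put

$$\nu=1\ \text{ (exact version)},\qquad \nu=\max_r(\tau_r+1)\ \text{ (split version)}.$$

### 3.2 The Range of the Step Size

Let $\alpha_r=m_r/m$, $s_r=\alpha_1+\dots+\alpha_r$, $s_0=0$ and $T=1/\min_r\alpha_r$. For equal groups, $T=t$. We treat two cases together:

$$\begin{aligned}&\text{Case I:}&&\bar\gamma=\tfrac12,&&\omega=1+\ln T;\\ &\text{Case II:}&&\bar\gamma=2\Big(\sum_{r=1}^t\frac{\alpha_r}{s_{r-1}+s_r}\Big)^{-1},&&\omega=T.\end{aligned}\tag{3.1}$$

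In either case $\bar\gamma\le2$. In Sections 4 and 5 we assume

$$0<\gamma<\bar\gamma,\qquad \beta\nu\omega\chi\le c_0\sigma,\qquad\text{where }\ \sigma=\min\{\gamma,\bar\gamma-\gamma\}\le1 .\tag{3.2}$$

Here $c_0\in(0,1/2]$ is a sufficiently small absolute constant. When all blocks are bounded, the second condition is void.

**Remark 3.1.** The idea behind the analysis is the following. After a new regrouping, the old contribution of group $r$ to $Ax^k$ is close to its proportional share $\alpha_rAx^k$. Regrouping therefore removes the imbalance between groups that the previous sweep created, without moving any variable.

## 4 Analysis of One Iteration

In this section $(x^k,\lambda^k)$ is fixed and $\mathbb E$ refers to $\Pi$. The letter $C$ denotes absolute constants that do not depend on $c_0$. If $\chi=0$, we replace it in the proofs by a positive number satisfying (3.2). Put $\eta=\beta\nu\chi$, so that $\eta\omega\le c_0$.

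### 4.1 A Dual Reformulation

We use the familiar correspondence between block minimization and incremental methods for the dual; see, e.g., [16]. Define the convex functions

$$\phi_i(p)=\max_{x_i\in X_i}\big\{p^TA_i(x_i-x_i^k)-\theta_i(x_i)+\theta_i(x_i^k)\big\}+\frac{D_i^2}{2\chi}\ \ge0 .$$

Their sum is

$$\Phi(p)=\mathcal L(x^k,p)-g(p)+\frac{\Delta}{2\chi}.\tag{4.1}$$

If $\hat x_i$ attains the maximum at $p$, then $d=A_i(\hat x_i-x_i^k)$ satisfies

$$d\in\partial\phi_i(p),\qquad \|d\|^2\le2\chi\phi_i(p).\tag{4.2}$$

For a bounded block this follows from $\|d\|\le D_i$. For a strongly convex block it follows from $\phi_i(p)\ge\frac{\mu_i}2\|\hat x_i-x_i^k\|^2$.

Using (4.2) at $p'$ gives $\phi_i(p')\le\phi_i(p)+\eta\phi_i(p')+\frac\chi{2\eta}\|p'-p\|^2$. Since $\eta\le1/2$,

$$\phi_i(p')\le(1+2\eta)\phi_i(p)+\frac\chi\eta\|p'-p\|^2 .\tag{4.3}$$

For a position $j$ with $i=\Pi(j)$, let $d_j=A_i(x_i^{k+1}-x_i^k)$. Define

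$$e_r=\sum_{j\in J_r}d_j,\qquad p_0=\lambda^k-\beta R^k,\qquad p_r=p_{r-1}-\beta e_r .$$

Then

$$p_0=y^k-\gamma\beta R^k,\qquad p_t=y^{k+1}=y^k-\beta\big(R^{k+1}-(1-\gamma)R^k\big).\tag{4.4}$$

Let $j\in J_r$. By the optimality conditions of the subproblems, $x^{k+1}_{\Pi(j)}$ attains the maximum in $\phi_{\Pi(j)}(q_j)$, where

$$q_j=p_r\ \text{ (exact version)},\qquad q_j=p_{r-1}-\beta(\tau_r+1)d_j\ \text{ (split version)}.$$

In both versions,

$$\sum_{j\in J_r}d_j^T(q_j-p_r)\le0,\qquad \sum_{j\in J_r}\|q_j-p_r\|^2\le\beta^2\nu^2\sum_{j\in J_r}\|d_j\|^2 .\tag{4.5}$$

For the split version, substitute $q_j-p_r=\beta(e_r-(\tau_r+1)d_j)$, expand, and use $\tau_r+1\ge m_r$ and $\|e_r\|^2\le m_r\sum_{j\in J_r}\|d_j\|^2$. The subgradient inequality and (4.5) give

$$\sum_{j\in J_r}\phi_{\Pi(j)}(q_j)\le\sum_{j\in J_r}\phi_{\Pi(j)}(z)+e_r^T(p_r-z)\qquad\text{for all } z.\tag{4.6}$$

Finally, set

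$$f_r=\frac1{\alpha_r}\mathbb E\sum_{j\in J_r}\phi_{\Pi(j)}(q_j),\qquad \bar f=\sum_r\alpha_rf_r,\qquad M=\varepsilon_k+\beta\|R^k\|^2+\frac\Delta{2\chi}.$$

Sum (4.6) over $r$ with $z=y^k$, using $2\beta e_r^T(p_r-z)\le\|p_{r-1}-z\|^2-\|p_r-z\|^2$. This gives

$$\bar f\le\Phi(y^k)+\frac1{2\beta}\|p_0-y^k\|^2\le2M.\tag{4.7}$$

### 4.2 Exchanging Two Blocks

The points $p_r$ depend on the groups at which they are evaluated. We control this dependence by stability [1]. The same device is used for sampling without replacement in [15] and for minibatch proximal steps in [18].

**Lemma 4.1.** *Let $\Pi'$ be obtained from $\Pi$ by exchanging positions $j$ and $l$, and mark the quantities generated by $\Pi'$ with primes. Then*

$$\delta:=\max_r\|p_r-p_r'\|\le\beta\big(\|d_j\|+\|d_l\|+\|d_j'\|+\|d_l'\|\big).$$

**Proof.** Write $e_r=c_r+o_r$, where $c_r$ is the sum over $J_r\setminus\{j,l\}$. At those positions the two sweeps use the same blocks. It suffices to prove

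$$\|p_r-p_r'\|\le\|p_{r-1}-p_{r-1}'\|+\beta\|o_r-o_r'\|.\tag{4.8}$$

In the exact version, monotonicity of subdifferentials gives $(c_r-c_r')^T(p_r-p_r')\ge0$. Hence $\|p_r-p_r'\|\le\|p_r-p_r'+\beta(c_r-c_r')\|$, which implies (4.8).

In the split version, put $w=p_{r-1}-p_{r-1}'$. Monotonicity gives

$$(c_r-c_r')^Tw\ge\beta(\tau_r+1)\sum_{n\in J_r\setminus\{j,l\}}\|d_n-d_n'\|^2\ge\beta\|c_r-c_r'\|^2 .$$

Hence $\|w-\beta(c_r-c_r')\|\le\|w\|$, and (4.8) follows again. □

**Lemma 4.2.** *Let $1\le r\le t$, and let $z$ be a convex combination of $y^k,p_0,\dots,p_t$ with deterministic weights. Then*

$$\mathbb E\Phi(p_r)\le f_r+38\eta(f_r+\bar f),\tag{4.9}$$

$$f_r\le(1+2\eta)\mathbb E\Phi(z)+\frac1{\alpha_r}\mathbb E\,e_r^T(p_r-z)+16\eta(f_r+\bar f).\tag{4.10}$$

**Proof.** Choose $j$ uniformly in $J_r$ and $l$ uniformly in $\{1,\dots,m\}$, independently of each other and of $\Pi$. Form $\Pi'$ as in Lemma 4.1. Then $(\Pi',j,l)$ has the same law as $(\Pi,j,l)$. Consequently the index $i=\Pi(j)=\Pi'(l)$ is uniform and independent of $\Pi'$, so

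$$m\,\mathbb E\phi_i(z')=\mathbb E\Phi(z),\qquad m\,\mathbb E\phi_i(q_j)=f_r .$$

By (4.2), $m\mathbb E\|d_j\|^2\le2\chi f_r$ and $m\mathbb E\|d_l\|^2\le2\chi\bar f$. The same bounds hold with primes. Lemma 4.1 and (4.5) therefore yield

$$\frac\chi\eta\,m\,\mathbb E\delta^2\le16\eta(f_r+\bar f),\qquad \frac\chi\eta\,m\,\mathbb E\|q_j-p_r\|^2\le2\eta f_r .$$

Apply (4.3) to the points $p_r'$ and $q_j$, using $\|p_r'-q_j\|^2\le2\delta^2+2\|p_r-q_j\|^2$. This proves (4.9).

Since $\|z-z'\|\le\delta$, (4.3) also gives $m\mathbb E\phi_i(z)\le(1+2\eta)\mathbb E\Phi(z)+16\eta(f_r+\bar f)$. Inserting this in the expectation of (4.6) proves (4.10). □

### 4.3 Estimates at the End of a Sweep

The multiplier update sees only the last point $p_t$. To estimate $\Phi(p_t)$ we use a moving comparison point, a technique of Zamani and Glineur [21] that was adapted to shuffling methods in [13]. The choice of weights below, and the negative quadratic term that it retains, produce the threshold $1/2$.

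**Lemma 4.3.** *In Case I,*

$$\mathbb E\Phi(p_t)\le\Phi(y^k)+\frac3{2\beta}\|p_0-y^k\|^2-\frac5{6\beta}\mathbb E\|p_t-y^k\|^2+C\eta\omega M,\tag{4.11}$$

$$\mathbb E\Phi(p_t)\le\bar f+C\eta\omega M.\tag{4.12}$$

**Proof.** Put $h_r=(1-s_r)/3$ and $\rho_r=\alpha_r/(\alpha_r+h_r)$. Then $\rho_t=1$, and

$$\sum_r\rho_r\le3\sum_r\frac{\alpha_r}{1-s_{r-1}}\le3\Big(1+\ln\frac1{\alpha_t}\Big)\le3\omega .$$

Fix a starting index $n\in\{0,\dots,t-1\}$. If $n=0$, let $z_0=y^k$ and $\psi_0=\Phi(y^k)$. If $n\ge1$, let $z_n=p_n$ and $\psi_n=f_n$. For $r>n$ define

$$z_r=(1-\rho_r)z_{r-1}+\rho_rp_r,\qquad \psi_r=(1-\rho_r)\psi_{r-1}+\rho_rf_r,\qquad \xi_r=\frac{z_r-z_{r-1}}{\alpha_r},$$

and put $\xi_n=(p_n-z_n)/h_n$. Then $p_r=z_r+h_r\xi_r$ for all $r\ge n$. Also $z_t=p_t$ and $\psi_t=f_t$.

Convexity and (4.9) give $\mathbb E\Phi(z_r)\le\psi_r+38\eta(\psi_r+\bar f)$. Use (4.10) with $z=z_{r-1}$ and multiply by $\rho_r$ to obtain

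$$\psi_r-\psi_{r-1}\le\mathbb E\,e_r^T\xi_r+C\eta\rho_r(\psi_{r-1}+f_r+\bar f).\tag{4.13}$$

We have $\beta e_r=h_{r-1}\xi_{r-1}-(\alpha_r+h_r)\xi_r$ and $h_{r-1}=h_r+\alpha_r/3$. Therefore

$$\beta e_r^T\xi_r\le\frac{h_{r-1}}2\|\xi_{r-1}\|^2-\frac{h_r}2\|\xi_r\|^2-\frac56\alpha_r\|\xi_r\|^2 .\tag{4.14}$$

Let $\Psi=\max_{n\le r\le t}\psi_r$ and $U=h_n\|\xi_n\|^2/(2\beta)$. Thus $U=\frac3{2\beta}\|p_0-y^k\|^2$ if $n=0$, and $U=0$ otherwise. Since

$$\sum_{r>n}\rho_rf_r=\psi_t-\psi_n+\sum_{r>n}\rho_r\psi_{r-1}\le(1+3\omega)\Psi,$$

the error terms in (4.13) sum to at most $C\eta\omega(\Psi+\bar f)$. Partial summation of (4.13) and (4.14) gives $\Psi\le\psi_n+U+C\eta\omega(\Psi+\bar f)$. For small $c_0$ it follows that $\Psi\le2(\psi_n+U)+\bar f$.

Now sum up to $r=t$ and use (4.9) with $f_t\le\Psi$:

$$\mathbb E\Phi(p_t)\le\psi_n+U-\frac5{6\beta}\mathbb E\sum_{r>n}\alpha_r\|\xi_r\|^2+C\eta\omega(\psi_n+U+\bar f).$$

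For $n=0$, Jensen's inequality gives $\sum_r\alpha_r\|\xi_r\|^2\ge\|p_t-y^k\|^2$. Moreover $\psi_0+U+\bar f\le CM$. This proves (4.11).

For $n\ge1$ we get $\mathbb E\Phi(p_t)\le f_n+C\eta\omega(f_n+\bar f)$, which also holds for $n=t$ by (4.9). Averaging with the weights $\alpha_n$ and using (4.7) proves (4.12). □

**Lemma 4.4.** *In Case II,*

$$\mathbb E\Phi(p_t)\le\bar f-\beta\sum_{r=1}^t\frac{s_{r-1}}{\alpha_r}\mathbb E\|e_r\|^2+C\eta\omega M.$$

**Proof.** For $r\ge2$, combine (4.10) at $z=p_{r-1}$ with (4.9):

$$f_r-f_{r-1}\le-\frac\beta{\alpha_r}\mathbb E\|e_r\|^2+C\eta(f_{r-1}+f_r+\bar f).$$

Multiply by $s_{r-1}$ and sum. The left side becomes $f_t-\bar f$. Since $\sum_rf_r\le T\bar f$ and $t\le T$, the claim follows from (4.9) and (4.7). □

### 4.4 Return to the Original Variables

**Lemma 4.5.** *There is a number $\kappa\in[1/2,3/4]$, depending only on $\gamma$ and the case, such that*

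$$\mathbb E\varepsilon_{k+1}\le\beta\big(\|R^k\|^2+\mathbb E\|R^{k+1}\|^2\big)+C\eta\omega M,\tag{4.15}$$

$$\mathbb EW_{k+1}\le W_k-\frac{\sigma\beta}3\big(\|R^k\|^2+\mathbb E\|R^{k+1}\|^2\big)+C\eta\omega M,\tag{4.16}$$

*where $W_k=\theta^*-g(y^k)+\kappa\beta\|R^k\|^2\ge0$.*

**Proof.** Write $R=R^k$ and $S=R^{k+1}$, so that $S-R=\sum_re_r$. By the definition of $\phi_i$ and (4.5),

$$\theta(x^{k+1})-\theta(x^k)\le\sum_re_r^Tp_r-\sum_j\phi_{\Pi(j)}(q_j)+\frac\Delta{2\chi}.$$

Combine this with (4.1) and the identity $2\sum_re_r^T(p_r-p_t)=\beta\|S-R\|^2-\beta\sum_r\|e_r\|^2$. We obtain

$$\mathbb E\varepsilon_{k+1}\le\mathbb E\Phi(p_t)-\bar f+\frac\beta2\mathbb E\Big(\|S-R\|^2-\sum_r\|e_r\|^2\Big).\tag{4.17}$$

Now (4.15) follows from (4.12) in Case I and from Lemma 4.4 in Case II.

Next we find a quadratic form $Q$ such that

$$g(y^k)-\mathbb Eg(y^{k+1})\le\beta\,\mathbb EQ(R,S)+C\eta\omega M.\tag{4.18}$$

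In Case I, (4.11), (4.1) and (4.4) give (4.18) with

$$Q=-R^T\big(S-(1-\gamma)R\big)+\tfrac32\gamma^2\|R\|^2-\tfrac56\|S-(1-\gamma)R\|^2 .$$

In Case II, the Cauchy–Schwarz inequality gives

$$\sum_r\frac{s_{r-1}+s_r}{2\alpha_r}\|e_r\|^2\ge\frac{\bar\gamma}4\|S-R\|^2 .$$

So (4.17) and Lemma 4.4 yield $\mathbb E\varepsilon_{k+1}\le(\frac12-\frac{\bar\gamma}4)\beta\,\mathbb E\|S-R\|^2+C\eta\omega M$. In addition,

$$g(y^k)\le\mathcal L(x^{k+1},y^k)=g(y^{k+1})+\varepsilon_{k+1}+S^T(y^{k+1}-y^k).$$

Hence (4.18) holds with

$$Q=-S^T\big(S-(1-\gamma)R\big)+\big(\tfrac12-\tfrac{\bar\gamma}4\big)\|S-R\|^2 .$$

In both cases, expansion shows that

$$Q=\kappa\big(\|R\|^2-\|S\|^2\big)-a_+\Big\|\frac{R+S}2\Big\|^2-a_-\Big\|\frac{R-S}2\Big\|^2$$

with the following coefficients.

| | $\kappa$ | $a_+$ | $a_-$ |
|---|---|---|---|
| Case I | $\frac12+\frac13\gamma(1+\gamma)$ | $\gamma-\frac23\gamma^2$ | $\frac13(1-2\gamma)(4+\gamma)$ |
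| Case II | $\frac12$ | $\gamma$ | $\bar\gamma-\gamma$ |

Since $a_\pm\ge2\sigma/3$, (4.18) implies (4.16). □

## 5 Convergence and Convergence Rate

From now on $\mathbb E$ is the full expectation, and $\mathbb E_k$ is the expectation given the first $k$ iterations.

### 5.1 The Main Error Bound

**Theorem 5.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Under the assumptions of Section 2.1, run either version of Algorithm 1 with parameters satisfying (3.2), in Case I or Case II. Then for every $K\ge1$,*

$$\frac1K\sum_{k=1}^K\mathbb E\,\mathcal E_k\le B_K:=\frac{C_0}\sigma\left(\frac{\mathcal E_0+\|\lambda^0-\lambda^*\|^2/\beta}K+\beta\nu\omega\Delta\right).\tag{5.1}$$

*Moreover, $\bar x^K=\frac1K\sum_{k=1}^Kx^k$ satisfies $\beta\,\mathbb E\|A\bar x^K-b\|^2\le8B_K/(\gamma K)$.*

**Proof.** Let $H_k=\|\lambda^k-\lambda^*\|^2/(2\gamma\beta)$. The multiplier update and $y^{k+1}=\lambda^k-\beta R^{k+1}$ give

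$$H_{k+1}-H_k=-(R^{k+1})^T(y^{k+1}-\lambda^*)-\big(1-\tfrac\gamma2\big)\beta\|R^{k+1}\|^2 .$$

By (2.3),

$$H_{k+1}-H_k\le-\mathcal E_{k+1}+\varepsilon_{k+1}+\beta\|R^{k+1}\|^2 .\tag{5.2}$$

Define $V_k=H_k+\varepsilon_k+\frac9\sigma W_k\ge0$. Add (5.2), twice (4.15), and $9/\sigma$ times (4.16):

$$\mathbb E_kV_{k+1}\le V_k-\mathbb E_k\mathcal E_{k+1}-\big(\varepsilon_k+\beta\|R^k\|^2\big)+\frac{C\eta\omega}\sigma\Big(\varepsilon_k+\beta\|R^k\|^2+\frac\Delta{2\chi}\Big).$$

By (3.2), $C\eta\omega/\sigma\le1$ for small $c_0$. Since $\eta/\chi=\beta\nu$,

$$\mathbb E_kV_{k+1}+\mathbb E_k\mathcal E_{k+1}\le V_k+\frac C\sigma\beta\nu\omega\Delta.\tag{5.3}$$

From (2.2), (2.3) and the definition of $y^k$ we also have

$$V_k\le\frac C\sigma\Big(\mathcal E_k+\frac1\beta\|\lambda^k-\lambda^*\|^2\Big).\tag{5.4}$$

Summing (5.3) proves (5.1). It also shows that $H_0$ and $\mathbb EH_K$ are at most $KB_K$. The last assertion then follows from $A\bar x^K-b=(\lambda^0-\lambda^K)/(\gamma\beta K)$. □

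The left side of (5.1) averages the errors of the actual iterates. Unlike a bound at an averaged point, it cannot conceal persistent oscillations.

### 5.2 Exact Convergence for Strongly Convex Blocks

**Theorem 5.2.** *Suppose that all blocks are of the strongly convex type and that (3.2) holds. Then $\sum_k\mathbb E\mathcal E_k<\infty$, and $x^k\to x^*$ almost surely and in mean square. If in addition $\theta^*-g(p)\ge\frac\varsigma2\|p-\lambda^*\|^2$ for some $\varsigma>0$ and all $p$, then*

$$\mathbb E\,\mathcal E_{k+1}\le\big(1+c\,\sigma\min\{1,\beta\varsigma\}\big)^{-k}V_0,$$

*where $c>0$ is an absolute constant.*

**Proof.** Here $\Delta=0$, so summability follows from (5.3). Convergence of $x^k$ follows from

$$\mathcal L(x^k,\lambda^*)-\theta^*\ge\sum_i\frac{\mu_i}2\|x_i^k-x_i^*\|^2 .$$

Under the growth condition, $\|\lambda^k-\lambda^*\|^2\le2\|y^k-\lambda^*\|^2+2\beta^2\|R^k\|^2\le(4/\varsigma+2\beta)\mathcal E_k$. Hence (5.4) gives $\mathcal E_k\ge c\sigma\min\{1,\beta\varsigma\}V_k$. Inserting this in (5.3) gives the stated geometric decay for $\mathbb EV_k$. Finally, $\mathbb E\mathcal E_{k+1}\le\mathbb EV_k$ by (5.3). □

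## 6 Some Special Cases

### 6.1 The Classical Step Size

For equal groups, Case II gives

$$\bar\gamma=2\Big(1+\frac13+\dots+\frac1{2t-1}\Big)^{-1}.$$

This equals $30/23$ for $t=3$ and exceeds $1.02$ for $t\le7$.

For general group sizes and $r\ge2$, we have $\frac{s_r-s_{r-1}}{s_r+s_{r-1}}\le\frac12\ln\frac{s_r}{s_{r-1}}$. Hence

$$\bar\gamma\ge\frac2{1+\frac12\ln(1/\alpha_1)},$$

which exceeds $1.01$ whenever $m_1\ge m/7$. In both situations Theorems 5.1 and 5.2 apply with $\gamma=1$ and $\sigma\ge0.01$.

### 6.2 The Big-data Scaling

Consider a family of problems with $m\to\infty$ in which all blocks are bounded. Suppose that $\max_iD_i$, $\|\lambda^0-\lambda^*\|$ and $\mathcal E_0/m$ remain bounded. Take $\beta=\bar\beta/m$ with any fixed $\bar\beta>0$. This is the same as using the penalty $\bar\beta$ after dividing both the objective and the constraint by $m$. Note that $\mathcal E_k/m\ge\bar\beta\|R^k/m\|^2$.

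For equal groups, Theorem 5.1 gives the following bounds on $\frac1K\sum_{k=1}^K\mathbb E\mathcal E_k/m$.

| Scheme | Fixed step size | Bound |
|---|---|---|
| Exact version, $t\le7$ | $\gamma=1$ | $O(1/K+1/m)$ |
| Exact version, any $t\le m$ | $\gamma<1/2$ | $O(1/K+(1+\ln t)/m)$ |
| Split version, $\tau_r=m_r-1$ | $\gamma<1/2$ | $O(1/K+(1+\ln t)/t)$ |

The constants do not depend on $\ell$ or on the block dimensions. The second row with $t=m$ is the randomly permuted ADMM, whose subproblems each involve one function $\theta_i$. The third row is informative only for large $t$.

## 7 Sharpness of the Step Size 1/2

We now show that no larger constant can replace $1/2$ in Case I, even for identical blocks.

**Theorem 7.1.** *Let $\gamma\in(1/2,2)$. There are a closed disc $X_0\subset\mathbb R^2$, a convex lower semicontinuous function $\theta_0:X_0\to\mathbb R$, and constants $\alpha_0,c>0$ with the following property. Consider (1.1) with $\theta_i=\theta_0$, $X_i=X_0$, $A_i=I$ and $b=0$; it has the saddle point $(0,0)$. Run either version of Algorithm 1 with*

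$$\beta=1/m,\qquad x_i^0=(-1,0),\qquad \lambda^0=(\gamma/2,0),\qquad \max\{\nu,m_1,\dots,m_t\}\le\alpha_0m .$$

*Then, for every $K$,*

$$\mathbb P\big(\|R^k\|\ge m/2\ \text{ for all } k\le K\big)\ge1-4Kme^{-cm}.$$

On this event $\mathcal E_k/m\ge1/4$ for all $k\le K$. The family satisfies the hypotheses of Section 6.2. So the last two bounds in the table fail for every $\gamma\in(1/2,2)$.

The construction turns the path $p_r$ through half a circle at the beginning of each sweep. It relies on the well-known fact that many projections through small angles rotate a vector with little loss of length; see, e.g., [12].

**Proof.** *Step 1: the problem.* Put $e=(1,0)$, $a=1-\gamma/2$ and $\varrho_0=\min\{a,\gamma\}$. Since $\gamma>1/2$, we have $\varrho_0>1-\gamma$. Choose $n\ge3$ such that

$$\varrho:=\varrho_0\cos^n(\pi/n)>1-\gamma,$$

and put $\epsilon=(\varrho+\gamma-1)/10\in(0,1/10)$. With $\vartheta_l=l\pi/n$, define

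$$\begin{aligned}C_0&=\{z:\ |z_1|\le a+\varrho_0,\ 0\le z_2\le1\},\\ C_l&=C_0\cap\{z:\ |z_1|-a\le z_2\cot\vartheta_l\}\qquad(0<l<n),\\ C_n&=[-a,a]\times\{0\}.\end{aligned}$$

These compact convex sets decrease with $l$ and are symmetric under $z_1\mapsto-z_1$.

Projecting $(a+\gamma)e$ successively onto $C_0,\dots,C_n$ gives the points

$$\bar w_l=ae+\varrho_0\cos^l(\pi/n)\,(\cos\vartheta_l,\sin\vartheta_l).$$

Indeed, $\bar w_l\in C_l$ because $\varrho_0\le a<1$. For $l\ge1$, the point $\bar w_l$ is the projection of $\bar w_{l-1}$ onto the half-plane $\{(z_1-a)\sin\vartheta_l\le z_2\cos\vartheta_l\}$, which contains $C_l$. In particular, $\bar w_n=(a-\varrho)e$.

For a number $N\ge6/\epsilon$, fixed below, let

$$h(p)=\sum_{l=0}^nN^{n+1-l}\operatorname{dist}(p,C_l),\qquad \Lambda=\sum_{l=0}^nN^{n+1-l}.$$

Let $\theta_0$ be the conjugate of $h$. Its domain $X_0$ is the closed disc of radius $\Lambda$ about the origin. Since $h\ge0=h(0)$, we have $\theta_0\ge0=\theta_0(0)$, so $(0,0)$ is a saddle point. The maximizers of $p^Tx-\theta_0(x)$ form the set $\partial h(p)$.

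*Step 2: reduction to one sweep.* Put $v^k=-R^k/m$. Then

$$p_0=\lambda^k+v^k,\qquad v^{k+1}=p_t-\lambda^k,\qquad \lambda^{k+1}=(1-\gamma)\lambda^k+\gamma p_t .$$

Say that an iterate has type $\pm$ if

$$\|\lambda^k\mp\tfrac\gamma2e\|\le\epsilon,\qquad \|v^k\mp e\|\le2\epsilon .$$

The initial iterate has type $+$, and both types imply $\|R^k\|\ge m/2$.

Put $\epsilon'=(1-|1-\gamma|)\epsilon/2$. If iterate $k$ has type $+$ and

$$\|p_t+ae\|\le\epsilon',\tag{7.1}$$

then the update formulas show that iterate $k+1$ has type $-$. By symmetry and a union bound, it suffices to prove (7.1) with probability at least $1-4me^{-cm}$, starting from any iterate of type $+$. Write $v=v^k$.

*Step 3: a reference path.* Let $w_{-1}=p_0$, and let $w_l$ be the projection of $w_{l-1}$ onto $C_l$. Since $\|p_0-(a+\gamma)e\|\le3\epsilon$, we have $\|w_n-\bar w_n\|\le3\epsilon$. Since $0\in C_l$, we have $\|w_l-w_{l-1}\|\le\|p_0\|\le3$.

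Define a path $\bar p:[0,1]\to\mathbb R^2$ as follows. For $l=0,\dots,n$, it moves straight from $w_{l-1}$ to $w_l$ with speed $N^{n+1-l}$. It then moves along $C_n$ with velocity $-v_1e$ until it reaches $-ae$, where it stays.

The first $n+1$ stages take time at most $6/N\le\epsilon$. The remaining distance is at most $2a-\varrho+3\epsilon=1-7\epsilon$, and $v_1\ge1-2\epsilon$. Hence $\bar p(1)=-ae$.

We claim that almost everywhere

$$\dot{\bar p}=-\bar u-v+\zeta,\qquad \bar u\in\partial h(\bar p),\qquad \int_0^1\|\zeta\|\,ds\le\frac{12(n+1)}N .\tag{7.2}$$

In stage $l$ the path lies in every $C_{l'}$ with $l'<l$, so zero is a subgradient of those terms of $h$. The vector $-\dot{\bar p}$ is a subgradient of term $l$. The remaining terms and $v$ contribute at most $4N^{n-l}$ to $\|\zeta\|$, during a time of at most $3/N^{n+1-l}$.

After these stages, $-v-\dot{\bar p}$ is normal to $C_n$ at $\bar p$ and has norm at most $2\le N$. It therefore belongs to $\partial h(\bar p)$, and we take $\zeta=0$. This proves (7.2).

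*Step 4: comparison with the sweep.* For $s\in(\frac{j-1}m,\frac jm]$, put $u(s)=x^{k+1}_{\Pi(j)}$, $o(s)=x^k_{\Pi(j)}$ and $q(s)=q_j$. Define

$$p(s)=p_0-\int_0^s(u-o),\qquad \Xi(s)=\int_0^s(o+v).$$

Then $p(s_r)=p_r$, $u(s)\in\partial h(q(s))$ and $\|p(s)-q(s)\|\le4\Lambda\alpha_0$.

The function $w=p-\bar p-\Xi$ satisfies $w(0)=0$ and $\dot w=-(u-\bar u)-\zeta$. Monotonicity gives $(u-\bar u)^T(q-\bar p)\ge0$. With $\Xi_*=\max_s\|\Xi(s)\|$, it follows that

$$\frac d{ds}\frac{\|w\|^2}2\le2\Lambda(4\Lambda\alpha_0+\Xi_*)+\|\zeta\|\|w\| .$$

Integrate, use (7.2), and solve the resulting quadratic inequality for $\max_s\|w(s)\|$. Since $\Xi(1)=0$,

$$\|p_t+ae\|\le\max_s\|w(s)\|\le\frac{24(n+1)}N+2\sqrt{\Lambda(4\Lambda\alpha_0+\Xi_*)} .$$

Choose $N$ so that the first term is at most $\epsilon'/2$. Then choose $\alpha_0$ so that the second is at most $\epsilon'/2$ whenever $\Xi_*\le\alpha_0$.

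Each coordinate of $m\,\Xi(j/m)$ is a centered sum of $j$ samples drawn without replacement from a finite population in $[-\Lambda,\Lambda]$. By Hoeffding's inequality [10], such a sum exceeds $\tau$ in absolute value with probability at most $2\exp(-\tau^2/(2j\Lambda^2))$. Taking $\tau=m\alpha_0/2$ and summing over both coordinates and all $j$ gives

$$\mathbb P(\Xi_*>\alpha_0)\le4m\exp\big(-m\alpha_0^2/(8\Lambda^2)\big).$$

This proves (7.1) with the required probability. □

## 8 Conclusions

When the number of blocks is huge, redrawing the groups in each iteration can take over the role of the Gaussian back substitution. For arbitrary convex blocks with compact constraint sets, the uncorrected block-wise ADMM satisfies an $O(1/K)$ bound for every penalty, down to an explicit floor. For strongly convex blocks and penalties satisfying (3.2), it converges almost surely. The classical step size is admissible for up to seven equal groups. The critical step size for a guarantee that covers every number of groups is exactly $1/2$.

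We have not settled the endpoint $\gamma=1/2$, or the largest number of equal groups for which $\gamma=1$ is admissible. Nor do we know whether the floor in (5.1) is necessary for merely convex blocks when $\gamma<1/2$.

## References

[1] O. Bousquet and A. Elisseeff, *Stability and generalization*, J. Mach. Learn. Res., 2 (2002), pp. 499–526.

[2] R. Campoy, S. B. Lindstrom and C. López-Pastor, *A unified family of multiblock ADMM schemes by means of graph splitting*, arXiv:2610.36278, 2026.

[3] C. H. Chen, B. S. He, Y. Y. Ye and X. M. Yuan, *The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent*, Math. Program., 155 (2016), pp. 57–79.

[4] C. H. Chen, M. Li, X. Liu and Y. Y. Ye, *Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms: convergence analysis and insights*, Math. Program., 173 (2019), pp. 37–77.

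[5] X. L. Fu, B. S. He, X. F. Wang and X. M. Yuan, *Block-wise alternating direction method of multipliers with Gaussian back substitution for multiple-block convex programming*, manuscript, 2014.

[6] X. Gao, Y. Y. Xu and S. Z. Zhang, *Randomized primal-dual proximal block coordinate updates*, J. Oper. Res. Soc. China, 7 (2019), pp. 205–250.

[7] R. Glowinski and A. Marrocco, *Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires*, R.A.I.R.O., R2 (1975), pp. 41–76.

[8] D. R. Han and X. M. Yuan, *A note on the alternating direction method of multipliers*, J. Optim. Theory Appl., 155 (2012), pp. 227–238.

[9] B. S. He, M. Tao and X. M. Yuan, *Alternating direction method with Gaussian back substitution for separable convex programming*, SIAM J. Optim., 22 (2012), pp. 313–340.

[10] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

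[11] M. Hong and Z. Q. Luo, *On the linear convergence of the alternating direction method of multipliers*, Math. Program., 162 (2017), pp. 165–199.

[12] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., 57 (2004), pp. 35–61.

[13] Z. Liu and Z. Zhou, *On the last-iterate convergence of shuffling gradient methods*, arXiv:2403.07723, 2024.

[14] K. Mihić, M. Zhu and Y. Y. Ye, *Managing randomization in the multi-block alternating direction method of multipliers for quadratic optimization*, Math. Program. Comput., 13 (2021), pp. 339–413.

[15] D. Nagaraj, P. Jain and P. Netrapalli, *SGD without replacement: sharper rates for general smooth convex functions*, Proceedings of ICML, 2019.

[16] S. Shalev-Shwartz and T. Zhang, *Stochastic dual coordinate ascent methods for regularized loss minimization*, J. Mach. Learn. Res., 14 (2013), pp. 567–599.

[17] R. Sun, Z. Q. Luo and Y. Y. Ye, *On the efficiency of random permutation for ADMM and coordinate descent*, Math. Oper. Res., 45 (2020), pp. 233–271.

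[18] J. Wang, W. Wang and N. Srebro, *Memory and communication efficient distributed stochastic optimization with minibatch-prox*, Proceedings of COLT, 2017.

[19] P. Xiao, Z. Xiao and R. Sun, *Understanding limitation of two symmetrized orders by worst-case complexity*, arXiv:1910.04366.

[20] K. Xu and X. F. Wang, *AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block*, arXiv:2608.14396, 2026.

[21] M. Zamani and F. Glineur, *Exact convergence rate of the last iterate in subgradient methods*, arXiv:2307.11134, 2023.
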